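\documentclass[11pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{mathtools, amsthm, amsfonts, amssymb}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xitr}{\overline{\xi}_{tr}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\st}{st}
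\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Tr}{Tr}

\title{On the gap between the quantum and\\ commuting quantum Shannon capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that the commuting quantum Shannon capacity $\Theta_{qc}$ of a graph is not bounded by any function of its quantum Shannon capacity $\Theta_q$. Both capacities are defined through perfect strategies for the independent set game, so $\Theta_q$ is the zero-error capacity assisted by projective measurements on finite-dimensional maximally entangled states. For every prime power $m\geq 7$ we give an explicit graph on $m^7$ vertices with $\Theta_q\leq 2^{13}$ and $\Theta_{qc}=m$.

The upper bound comes from an $\ell$-adic version of the fractional Haemers bound, which we show to be an element of the quantum asymptotic spectrum of graphs. It yields a general inequality: if the Haemers bound of a graph over some field, of any characteristic, is $r$, then $\Theta_q\leq 2^{r-1}$. The commuting quantum strategy is constructed on the universal cover of the clique complex of a finite clique-Helly graph.
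\end{abstract}

\section{Introduction}

\subsection{Shannon capacities from nonlocal games}

In the independent set game for a graph $G$ and an integer $d$, each of two separated players receives an index in $\{1,\dots,d\}$ and names a vertex of $G$. They win if equal indices produce equal vertices and distinct indices produce distinct non-adjacent vertices~\cite{MR16}. With shared randomness, the largest $d$ for which they can win with certainty is the independence number $\alpha(G)$. With a finite-dimensional entangled state it is the quantum independence number $\alpha_q(G)$. With commuting measurements on a common Hilbert space, possibly of infinite dimension, it is the commuting quantum independence number $\alpha_{qc}(G)$.

Regularizing these numbers over the strong powers of $G$ gives three capacities,
\[
\Theta(G)\leq\Theta_q(G)\leq\Theta_{qc}(G).
\]
The first is the Shannon capacity of a classical channel with confusability graph $G$. The second is the zero-error capacity of the same channel when the parties may perform projective measurements on a maximally entangled state~\cite[Section~5]{MR16}, and it can exceed the first~\cite{LMM12,BBG13}. The third was studied by Gao, Gribling and Li~\cite{GGL21}. This paper addresses the question whether the second inequality can be strict, that is, whether the choice between the two models of entanglement affects the capacity.

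\subsection{Quantum Shannon capacity: motivation and bounds}

The two models are known to differ for individual games. This holds for perfect strategies~\cite{Slo20} and for optimal winning probabilities~\cite{JNVWY20}, where an explicit example is now available~\cite{GYZ26}. In particular there are graphs with $\alpha_q(G)<\alpha_{qc}(G)$~\cite{KPS18}. These results do not separate the capacities, since a gap for $G$ may disappear on regularization.

The difficulty can be stated in terms of Zuiddam's asymptotic spectrum of graphs~\cite{Zui19}. Li and Zuiddam~\cite{LZ21} proved that $\Theta_q$ is the pointwise minimum of the elements of the quantum asymptotic spectrum. A separation therefore requires such an element that is not an upper bound on $\Theta_{qc}$. The results of~\cite{GGL21} exclude the standard candidates. That paper introduces the tracial Haemers bound $\cH_{tr}$ and arrives at the inequalities
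\begin{equation}\label{eq: known}
\begin{aligned}
\Theta_{qc}(G)&\leq\cH_{tr}(G)\leq\cH_f(G;\C)\leq\overline{\xi}_f(G)\leq\overline{\chi}(G),\\
\Theta_{qc}(G)&\leq\vartheta(G)\leq\xitr(G)\leq\overline{\xi}_f(G).
\end{aligned}
\end{equation}
Here $\cH_f$ is the fractional Haemers bound~\cite{Bla13,BC19}, $\vartheta$ is the Lov\'asz theta function, $\overline{\xi}_f$ and $\xitr$ are the projective and tracial ranks of the complement~\cite{MR16,PSS16}, and $\overline{\chi}$ is the clique cover number. The Haemers bounds $\cH(G;\F)$~\cite{Hae79} over finite fields fail for the opposite reason: they can be smaller than $\Theta_q(G)$~\cite{LMM12,BBG13}.

There has been recent progress on the capacity $\Theta_*$ with arbitrary finite-dimensional entanglement. Its asymptotic spectrum contains a continuum of points~\cite{MD26}, and it can be smaller than $\vartheta$~\cite{EA26}. To our knowledge, however, no graph with $\Theta_q(G)<\Theta_{qc}(G)$ was known.

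\subsection{Separating the two capacities: our results}

Let $m\geq7$ be a prime power and let $\cP$ be the space of univariate polynomials of degree at most $5$ over $\F_m$. The graph $G_m$ has vertex set $\F_m\times\cP$, and two distinct vertices $(x,f)$ and $(y,g)$ are \emph{non-adjacent} exactly when
\begin{equation}\label{eq: graph}
(x-y)\big(f(y)-g(x)\big)=1.
\end{equation}
This condition is symmetric in the two vertices, and $G_m$ has $m^7$ vertices.

\begin{theorem}\label{thm: main}
For every prime power $m\geq 7$,
\[
\Theta(G_m)\leq 14,\qquad \Theta_q(G_m)\leq 2^{13},\qquad \alpha_{qc}(G_m)=\Theta_{qc}(G_m)=m.
\]
In particular $\Theta_q(G_m)<\Theta_{qc}(G_m)$ for $m>2^{13}$, and $\Theta_{qc}$ is not bounded by any function of $\Theta_q$ that is bounded on bounded intervals.
\end{theorem}

The last assertion is the sense in which we say that one graph parameter is not bounded by a function of another. All the bounds in~\eqref{eq: known} equal $m$ on $G_m$, so a different upper bound is needed. For each prime $\ell$ we define a graph parameter $\cH_\ell$, the \emph{$\ell$-adic Haemers bound}, by measuring ranks modulo arbitrarily high powers of $\ell$.

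\begin{theorem}\label{thm: upper}
For every prime $\ell$, the parameter $\cH_\ell$ is an element of the quantum asymptotic spectrum of graphs, and $\cH_\ell(G)\leq 2^{\cH(G;\F)-1}$ for every field $\F$ of characteristic $\ell$. For every graph $G$ and every field $\F$,
\[
\Theta_q(G)\leq 2^{\cH(G;\F)-1}.
\]
\end{theorem}

Thus, on graphs whose Haemers bound over $\overline{\F}_\ell$ is at most $r$, the Shannon capacity is at most $r$, the quantum Shannon capacity is at most $2^{r-1}$, and the commuting quantum Shannon capacity is unbounded as soon as $r\geq14$.

The idea behind Theorem~\ref{thm: upper} is as follows. A finite-dimensional strategy has finitely many matrix entries. Viewed as $\ell$-adic numbers, they have a common denominator $\ell^c$. This denominator prevents us from using a Haemers matrix modulo $\ell$, but it is harmless modulo $\ell^t$ when $t$ is much larger than $c$. We convert a solution modulo $\ell$ into a block solution modulo $\ell^t$ by replacing vectors with spaces of polynomials and evaluations with truncated Taylor expansions. The block size grows with $t$, while the normalized rank stays bounded. This step is inspired by the method of multiplicities~\cite{DKSS13}.

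For the lower bound we need one measurement with outcomes in $\cP$ for each $x\in\F_m$, such that any two outcomes that are not orthogonal satisfy~\eqref{eq: graph}. The right-hand side of~\eqref{eq: graph} gives a $2$-cocycle on a finite simplicial complex. We show that this complex satisfies the Helly property for cliques. Its universal cover is then contractible, by a theorem of Chalopin, Chepoi, Hirai and Osajda~\cite{CCHO20}, and a primitive of the cocycle on the cover defines the measurements.

Nonpositive curvature, in the form of small cancellation theory, was used by Slofstra and Zhang~\cite{SZ24} to construct operator solutions of linear systems. We take the plan of setting nonpositive curvature against a polynomial rank bound over a finite field from OpenAI's hyperbolic group that is not residually finite~\cite{OAI26} and the non-sofic hyperbolic group of Sandhu and Thom~\cite{ST26}. The rank argument in~\cite{ST26} concerns permutation matrices, which can be reduced modulo $\ell$. Here we must handle complex matrices with arbitrary denominators, for all strong powers at once.

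As a byproduct, the complements of the graphs $G_m$ with $m>2^{13}$ are explicit examples with $\cH_{tr}<\cH_f(\,\cdot\,;\C)$ (Corollary~\ref{cor: complement}). Our upper bounds concern perfect strategies only, and we do not bound $\Theta_*$; see the remarks at the end of the paper.
\medskip

Section~\ref{sec: pre} collects the background on graphs, on ranks modulo prime powers and on Helly graphs. Section~\ref{sec: adic} introduces the $\ell$-adic Haemers bound and proves Theorem~\ref{thm: upper}. Section~\ref{sec: helly} constructs the commuting quantum strategy. Section~\ref{sec: separation} proves Theorem~\ref{thm: main} and compares $\cH_\ell$ with the tracial bounds.

\section{Preliminaries}\label{sec: pre}

\subsection{Notation and preliminaries about graphs}

Graphs are simple, and they are finite except for the covering graphs considered below. We write $\overline{G}$, $G\sqcup H$ and $G\boxtimes H$ for the complement, the disjoint union and the strong product, and $\cG$ for the semiring of graphs. Thus $\{(g,h),(g',h')\}$ is an edge of $\overline{G\boxtimes H}$ if and only if $\{g,g'\}\in E(\overline{G})$ or $\{h,h'\}\in E(\overline{H})$. We use the algebraic description of perfect strategies, as in~\cite[Sections~2 and~3]{GGL21}.

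\begin{definition}\label{def: preorders}
We write $G\leq_{qc}H$ if some unital $C^*$-algebra with a tracial state contains projections $E_{g,h}$, for $g\in V(G)$ and $h\in V(H)$, such that
\begin{enumerate}[label=\upshape(\roman*)]
\item $\sum_{h}E_{g,h}=I$ for every $g\in V(G)$;
\item $E_{g,h}E_{g',h'}=0$ whenever $\{g,g'\}\in E(\overline{G})$ and $h,h'$ are equal or adjacent in $H$.
\end{enumerate}
We write $G\leq_q H$ if the algebra can be taken to be a matrix algebra $M(d,\C)$.
\end{definition}

By (i), the projections $E_{g,h}$ with a fixed $g$ are mutually orthogonal. For $\bullet\in\{q,qc\}$ we have
\[
\alpha_\bullet(G)=\max\{n:~\overline{K}_n\leq_\bullet G\},\qquad
\Theta_\bullet(G)=\lim_{k\to\infty}\alpha_\bullet(G^{\boxtimes k})^{1/k}.
\]
The asymptotic spectrum $\bX(\cG,\leq_\bullet)$ consists of the maps $\phi:\cG\to\R_{\geq0}$ that are additive under $\sqcup$, multiplicative under $\boxtimes$, monotone under $\leq_\bullet$, and satisfy $\phi(K_1)=1$. Such a map satisfies $\alpha_\bullet(G^{\boxtimes k})\leq\phi(G)^k$, and hence $\Theta_\bullet(G)\leq\phi(G)$. By convention all parameters vanish on the graph without vertices, which we ignore from now on. From~\cite{GGL21} we use~\eqref{eq: known} and the fact that $\cH_{tr}$, $\xitr$ and $\vartheta$ belong to $\bX(\cG,\leq_{qc})$.

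A block matrix $M=(M_{g,g'})_{g,g'\in V(G)}$, with square blocks of a common size, \emph{fits} $G$ if $M_{g,g'}=0$ whenever $\{g,g'\}\in E(\overline{G})$. The fractional Haemers bound $\cH_f(G;\F)$ is the infimum of $\rank(M)/d$ over all $d$ and all matrices $M$ over $\F$ that fit $G$ and have diagonal blocks $I_d$. Restricting to $d=1$ gives the Haemers bound $\cH(G;\F)$, which is an upper bound on $\Theta(G)$~\cite{Hae79}.

\subsection{Ranks modulo prime powers}\label{subsec: ranks}

Fix a prime $\ell$. Let $\nu$ be the valuation on $\overline{\Q}_\ell$ with $\nu(\ell)=1$, and let $\cO=\{a:~\nu(a)\geq0\}$. The residue field of $\cO$ is $\overline{\F}_\ell$. We call a matrix \emph{integral} if its entries lie in $\cO$. Every integral matrix has a Smith normal form, because its entries lie in the ring of integers of a finite extension of $\Q_\ell$.

The fields $\C$ and $\overline{\Q}_\ell$ are algebraically closed, of characteristic zero and of the cardinality of the continuum, so they are isomorphic. We fix an isomorphism and use it to regard complex matrices as matrices over $\overline{\Q}_\ell$. It preserves sums, products and ranks, which is all that we need.

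\begin{definition}
For an integral matrix $M$ and an integer $t\geq1$, let $\rk_t(M)$ be the least $r\geq0$ such that $M\equiv AB\pmod{\ell^t}$ for integral matrices $A$ with $r$ columns and $B$ with $r$ rows.
\end{definition}

\begin{lemma}\label{lem: ranks}
The number $\rk_t(M)$ equals the number of diagonal entries of valuation less than $t$ in a Smith normal form of $M$. For integral matrices of compatible sizes and integers $1\leq s\leq t$ and $c\geq0$, we have
\begin{enumerate}[label=\upshape(\roman*)]
\item $\rk_t(PMQ)\leq\rk_t(M)$;
\item $\rk_s(M)\leq\rk_t(M)\leq\rank(M)$ and $\rk_{t+c}(\ell^cM)=\rk_t(M)$;
\item $\rk_t(M\oplus N)=\rk_t(M)+\rk_t(N)$;
\item $\rk_t(M\otimes N)\leq\rk_t(M)\rk_t(N)\leq\rk_{2t}(M\otimes N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) is immediate from the definition. For the first assertion we may therefore assume that $M$ is in Smith normal form. Let $D$ be the $k\times k$ diagonal submatrix formed by the entries of valuation less than $t$. Clearly $\rk_t(M)\leq k$. If $\rk_t(M)<k$, then $D+\ell^tN$ is singular for some integral $N$. But $D+\ell^tN=D(I+\ell^tD^{-1}N)$, and all entries of $\ell^tD^{-1}N$ have positive valuation, so this matrix is nonsingular. Hence $\rk_t(M)=k$. Items (ii)--(iv) follow by counting diagonal entries; in (iv) the valuations add.
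\end{proof}

\subsection{Notation and preliminaries about Helly graphs}

A family of sets has the \emph{Helly property} if every subfamily of pairwise intersecting sets has a common point. A connected graph is \emph{clique-Helly} if its maximal cliques have the Helly property, and it is \emph{Helly} if its balls have the Helly property. The \emph{clique complex} of a graph is the simplicial complex whose simplices are its cliques.

\begin{theorem}[{\cite[Theorem 3.5]{CCHO20}}]\label{thm: CCHO}
Let $\Gamma$ be a finite connected clique-Helly graph, and let $\widetilde{X}$ be the universal cover of its clique complex. Then the $1$-skeleton of $\widetilde{X}$ is a Helly graph.
\end{theorem}

In~\cite{CCHO20} the theorem is stated for the universal cover of the $2$-skeleton of the clique complex, which has the same $1$-skeleton as $\widetilde{X}$. The next consequence is well known (see~\cite{CCHO20,CCG20}); we include the short argument.

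\begin{corollary}\label{cor: contractible}
In the situation of Theorem~\ref{thm: CCHO}, the complex $\widetilde{X}$ is contractible.
\end{corollary}
\begin{proof}
A clique in the $1$-skeleton of $\widetilde{X}$ projects to a simplex and is the vertex set of a lift of that simplex. So $\widetilde{X}$ is a clique complex, and it is locally finite. List its vertices in order of nondecreasing distance from a vertex $o$.

Let $p$ be a vertex at distance $n\geq1$ from $o$. Consider the ball of radius $n-1$ about $o$, together with the unit balls about $p$ and about the earlier neighbours of $p$. These balls intersect pairwise, so they have a common vertex $p'$. This is an earlier neighbour of $p$ that is adjacent to all other earlier neighbours of $p$. Hence $p$ is attached to the subcomplex spanned by the earlier vertices along a cone, which does not change the homotopy type. Thus $\widetilde{X}$ is an increasing union of finite contractible subcomplexes, and so it is contractible.
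\end{proof}

\section{\texorpdfstring{$\ell$}{l}-adic Haemers bound}\label{sec: adic}

Throughout this section $\ell$ is a fixed prime, and we use the notation of Section~\ref{subsec: ranks}.

\subsection{Definition and first properties}

For integers $1\leq s\leq t$, put
\[
h_{s,t}(G)=\inf_M\ \frac{\rk_t(M)}{\min_{g\in V(G)}\rk_s(M_{g,g})},
\]
where $M$ ranges over the integral matrices that fit $G$, with blocks of any size, for which the denominator is positive. Every integral matrix $M$ that fits $G$ thus satisfies
\begin{equation}\label{eq: basic}
\rk_t(M)\geq h_{s,t}(G)\min_{g}\rk_s(M_{g,g}).
\end{equation}
Lemma~\ref{lem: ranks} and the choice $M=I$ give $1\leq h_{s,t}(G)\leq|V(G)|$. Moreover, $h_{s,t}(G)$ is nondecreasing in $t$ and nonincreasing in $s$. The following limits therefore exist.

\begin{definition}[$\ell$-adic Haemers bound]
The $\ell$-adic Haemers bound of a graph $G$ is
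\[
\cH_\ell(G)=\lim_{s\to\infty}\ \lim_{t\to\infty}h_{s,t}(G)=\inf_{s\geq1}\ \sup_{t\geq s}h_{s,t}(G).
\]
\end{definition}

In particular $\cH_\ell(K_1)=1$. It is essential that the matrix $M$, and its block size, may depend on $t$. A single matrix used for all $t$ gives the following comparison.

\begin{proposition}\label{prop: complex}
For every graph $G$, we have $\cH_\ell(G)\leq\cH_f(G;\C)$.
\end{proposition}
\begin{proof}
Let $M$ be a complex matrix that fits $G$ and has diagonal blocks $I_d$. Choose $c\geq0$ such that $\ell^cM$ is integral. Then $\rk_{c+1}(\ell^cI_d)=d$ and $\rk_t(\ell^cM)\leq\rank(M)$. Hence $h_{c+1,t}(G)\leq\rank(M)/d$ for all $t\geq c+1$.
\end{proof}

\subsection{Monotonicity of the \texorpdfstring{$\ell$}{l}-adic Haemers bound}

The next proposition is where the finite dimension of a quantum strategy is used.

\begin{proposition}\label{prop: monotone}
If $G\leq_q H$, then $\cH_\ell(G)\leq\cH_\ell(H)$.
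\end{proposition}
\begin{proof}
Let $E_{g,h}\in M(d,\C)$ be as in Definition~\ref{def: preorders}. For each $g$, choose an invertible matrix $T_g$ such that all the matrices $D_{g,h}=T_g^{-1}E_{g,h}T_g$ are diagonal. They have entries in $\{0,1\}$ and satisfy $\sum_hD_{g,h}=I_d$. Since only finitely many numbers are involved, there is an integer $c\geq0$ such that all the matrices
\[
X_{g,h}=\ell^c\,T_g^{-1}E_{g,h},\qquad Y_{h,g}=\ell^c\,E_{g,h}T_g
\]
are integral.

Let $M$ be an integral matrix that fits $H$, and define an integral matrix $M'$ by
\[
M'_{g,g'}=\sum_{h,h'\in V(H)}X_{g,h}Y_{h',g'}\otimes M_{h,h'}.
\]
Suppose that $\{g,g'\}\in E(\overline{G})$. If $h,h'$ are equal or adjacent, then $X_{g,h}Y_{h',g'}=0$, and otherwise $M_{h,h'}=0$. So $M'$ fits $G$.

The matrix $M'$ is the product of the three integral block matrices $(X_{g,h}\otimes I)$, $(I_d\otimes M_{h,h'})$ and $(Y_{h',g'}\otimes I)$. Lemma~\ref{lem: ranks} therefore gives $\rk_t(M')\leq d\rk_t(M)$ for every $t$. On the other hand,
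\[
M'_{g,g}=\ell^{2c}\sum_hD_{g,h}\otimes M_{h,h}
\]
is $\ell^{2c}$ times a direct sum of $d$ diagonal blocks of $M$. Hence
\[
\rk_{s+2c}(M'_{g,g})\geq d\min_h\rk_s(M_{h,h}).
\]
We conclude that $h_{s+2c,t}(G)\leq h_{s,t}(H)$ for all $t\geq s+2c$. The constant $c$ does not depend on $s$ or $t$, so the claim follows by letting $t\to\infty$ and then $s\to\infty$.
\end{proof}

\subsection{Additivity and multiplicativity of the \texorpdfstring{$\ell$}{l}-adic Haemers bound}

\begin{proposition}\label{prop: additive}
For all graphs $G$ and $H$, we have $\cH_\ell(G\sqcup H)=\cH_\ell(G)+\cH_\ell(H)$.
\end{proposition}
\begin{proof}
We show that each $h_{s,t}$ is additive. A matrix that fits $G\sqcup H$ is the direct sum of a matrix that fits $G$ and a matrix that fits $H$. Applying~\eqref{eq: basic} to both gives $h_{s,t}(G\sqcup H)\geq h_{s,t}(G)+h_{s,t}(H)$.

Conversely, let $M$ fit $G$ and $N$ fit $H$, with $a=\min_g\rk_s(M_{g,g})>0$ and $b=\min_h\rk_s(N_{h,h})>0$. After its blocks are padded with zeros to a common size, the matrix $(M\otimes I_b)\oplus(N\otimes I_a)$ fits $G\sqcup H$. Each of its diagonal blocks has $\rk_s$ at least $ab$. Hence $h_{s,t}(G\sqcup H)\leq\rk_t(M)/a+\rk_t(N)/b$.
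\end{proof}

For supermultiplicativity we adapt the regrouping argument of Bukh and Cox~\cite{BC19}, using three levels of precision.

\begin{proposition}\label{prop: multiplicative}
For all graphs $G$ and $H$, we have $\cH_\ell(G\boxtimes H)=\cH_\ell(G)\cH_\ell(H)$.
\end{proposition}
\begin{proof}
If $M$ fits $G$ and $N$ fits $H$, then the matrix with blocks $M_{g,g'}\otimes N_{h,h'}$ fits $G\boxtimes H$. By Lemma~\ref{lem: ranks}(iv), we get $h_{2s,t}(G\boxtimes H)\leq h_{s,t}(G)h_{s,t}(H)$ for $t\geq2s$. Taking limits proves submultiplicativity.

Now let $M$ be an integral matrix that fits $G\boxtimes H$, and put $M^{g,g'}=(M_{(g,h),(g',h')})_{h,h'}$. With these larger blocks $M$ fits $G$, and every $M^{g,g}$ fits $H$. For $s\leq t\leq u$, two applications of~\eqref{eq: basic} give
\[
\rk_u(M)\geq h_{t,u}(G)\min_g\rk_t(M^{g,g})\geq h_{t,u}(G)\,h_{s,t}(H)\min_{g,h}\rk_s(M_{(g,h),(g,h)}).
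\]
Thus $h_{s,u}(G\boxtimes H)\geq h_{t,u}(G)h_{s,t}(H)$. Letting $u$, $t$ and $s$ tend to infinity, in this order, proves supermultiplicativity.
\end{proof}

\begin{corollary}\label{cor: spectral}
The $\ell$-adic Haemers bound is an element of $\bX(\cG,\leq_q)$. In particular, $\Theta_q(G)\leq\cH_\ell(G)$ for every graph $G$.
\end{corollary}

\subsection{Comparing the \texorpdfstring{$\ell$}{l}-adic and the usual Haemers bounds}

We now lift a Haemers matrix in characteristic $\ell$ to any prescribed precision, at a cost that does not depend on the precision.

\begin{proposition}\label{prop: lifting}
Let $\F$ be a field of characteristic $\ell$ and let $r=\cH(G;\F)$. Then $h_{1,t}(G)\leq2^{r-1}$ for every $t\geq1$. In particular, $\cH_\ell(G)\leq2^{r-1}$.
\end{proposition}
\begin{proof}
Factoring a Haemers matrix of rank $r$ gives vectors $a_g\in\F^r$ and linear forms $b_g$ on $\F^r$ such that $b_g(a_g)=1$ for all $g$, and $b_h(a_g)=0$ whenever $\{g,h\}\in E(\overline{G})$. Their coordinates generate a finitely generated $\F_\ell$-algebra, which has a homomorphism to $\overline{\F}_\ell$. We may therefore assume that $\F=\overline{\F}_\ell$. Lift all coordinates to $\cO$, and divide each lifted form $b_g$ by the unit $b_g(a_g)$. For some $\eps>0$, the lifts satisfy
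\[
b_g(a_g)=1\ \text{ for all }g,\qquad \nu\big(b_h(a_g)\big)\geq\eps\ \text{ whenever }\{g,h\}\in E(\overline{G}).
\]

Let $S_n$ be the module of homogeneous polynomials of degree $n$ in $r$ variables over $\cO$. It is free of rank $\binom{n+r-1}{r-1}$. Let $N_g\subseteq S_1$ consist of the linear forms that vanish at $a_g$. Since $b_g(a_g)=1$, some coordinate of $a_g$ is a unit, $N_g$ is free, and $S_1=\cO b_g\oplus N_g$.

Fix $t$. For $n\geq1$, put $k=n+\lceil t/\eps\rceil$. For each vertex $g$, every $F\in S_{n+k}$ has a unique expansion
\[
F=\sum_{j=0}^{n+k}b_g^{\,n+k-j}F_j,\qquad F_j\in\Sym^j(N_g).
\]
Using this expansion, define $\cO$-linear maps $A_g:S_{n+k}\to S_n$ and $B_g:S_n\to S_{n+k}$ by
\[
A_gF=\sum_{j=0}^{n}b_g^{\,n-j}F_j,\qquad B_gP=b_g^{\,k}P.
\]
Then $A_gB_g$ is the identity on $S_n$.

Let $\{g,h\}\in E(\overline{G})$, and write $b_h=\beta b_g+\lambda$ with $\beta=b_h(a_g)$ and $\lambda\in N_g$. For $P\in S_n$ we have
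\[
B_hP=\sum_{j=0}^k\binom{k}{j}\beta^{k-j}\,b_g^{\,k-j}\lambda^jP.
\]
The map $A_g$ annihilates the terms with $j>n$, and the other terms are divisible by $\beta^{k-n}$. As $\nu(\beta^{k-n})\geq t$, it follows that $A_gB_h\equiv0\pmod{\ell^t}$.

Write these maps as matrices in the monomial bases. Put $M_{g,h}=0$ if $\{g,h\}\in E(\overline{G})$, and $M_{g,h}=A_gB_h$ otherwise. Then $M$ is integral, fits $G$, and has identity matrices as diagonal blocks. Modulo $\ell^t$ it equals the product of the block column $(A_g)_g$ and the block row $(B_h)_h$, so $\rk_t(M)$ is at most the rank of $S_{n+k}$. Therefore
\[
h_{1,t}(G)\leq\binom{2n+\lceil t/\eps\rceil+r-1}{r-1}\bigg/\binom{n+r-1}{r-1}.
\]
The right-hand side tends to $2^{r-1}$ as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: upper}]
Corollary~\ref{cor: spectral} and Proposition~\ref{prop: lifting} prove everything except the last inequality for fields of characteristic zero. In that case, the entries of a Haemers matrix generate a finitely generated ring, whose quotient by a maximal ideal is a finite field. Passing to this quotient gives a Haemers matrix of no larger rank, so the case of positive characteristic applies.
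\end{proof}

\section{Commuting quantum strategies from Helly graphs}\label{sec: helly}

In this section $\F$ is a finite field with at least $7$ elements, and $\cP$ is the space of polynomials of degree at most $5$ over $\F$. Our aim is the following theorem.

\begin{theorem}\label{thm: strategy}
Let elements $\theta(x,y)\in\F$ be given for all distinct $x,y\in\F$, with $\theta(y,x)=-\theta(x,y)$. Then some unital $C^*$-algebra with a tracial state contains projections $E_{x,f}$, for $x\in\F$ and $f\in\cP$, such that
\begin{enumerate}[label=\upshape(\roman*)]
\item $\sum_{f\in\cP}E_{x,f}=I$ for every $x\in\F$;
\item $E_{x,f}E_{y,g}=0$ whenever $x\neq y$ and $f(y)-g(x)\neq\theta(x,y)$.
\end{enumerate}
\end{theorem}

\subsection{A clique-Helly graph of quadratic forms}

Let $L$ be the dual space of $\cP$, and let $w_x\in L$ be evaluation at $x$, so that $w_x(f)=f(x)$. Any six of the $w_x$ form a basis of $L$. We multiply elements of $L$ in the symmetric algebra $\Sym(L)$. This is a polynomial ring in six variables, whose elements can be evaluated at points of $\cP$.

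A \emph{pair} is a two-element subset $e=\{x,y\}$ of $\F$, and we put $w_e=w_xw_y$. For a set $\sigma$ of pairs, let $K_\sigma$ be the $\F$-span of the $w_e$ with $e\in\sigma$. Let $K$ be the span of all the $w_e$. We consider two kinds of sets of pairs:
\begin{itemize}
\item The \emph{star} $\st(x)$ consists of all pairs containing $x$. As $|\F|\geq7$, we have $K_{\st(x)}=w_xL$.
\item A set of pairs is \emph{small} if all its members lie in one three-element subset of $\F$. The empty set is small.
\end{itemize}
Let $\Sigma$ be the family of all stars and all small sets. It is closed under intersections.

\begin{lemma}\label{lem: distributive}
For all $\sigma,\sigma',\sigma''\in\Sigma$, we have $K_\sigma\cap K_{\sigma'}=K_{\sigma\cap\sigma'}$ and
\begin{equation}\label{eq: distributive}
K_\sigma\cap(K_{\sigma'}+K_{\sigma''})=K_{\sigma\cap\sigma'}+K_{\sigma\cap\sigma''}.
\end{equation}
\end{lemma}
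\begin{proof}
In both identities the right-hand side is contained in the left-hand side.

We first prove~\eqref{eq: distributive} when $\sigma$ is small. Let $a=\sum_{e\in\sigma}a_ew_e$ lie in $K_{\sigma'}+K_{\sigma''}$, and fix $e\in\sigma\setminus(\sigma'\cup\sigma'')$. It suffices to show that $a_e=0$.

There is a set of at most two points outside $e$ that meets every pair in $\sigma'$. If $\sigma'=\st(z)$, take $\{z\}$. If the pairs of $\sigma'$ lie in a three-element set $\Delta$, take any two points of $\Delta$ when $\Delta\cap e=\emptyset$, and take $\Delta\setminus e$ otherwise. The same holds for $\sigma''$. As $\sigma$ is small, a single point outside $e$ meets every pair in $\sigma\setminus\{e\}$. Altogether we obtain a set $Z\subseteq\F\setminus e$ of at most five points that meets every pair in $\sigma\cup\sigma'\cup\sigma''$ other than $e$. Choose $f\in\cP$ whose set of zeros is $Z$. Evaluation at $f$ annihilates $K_{\sigma'}+K_{\sigma''}$, so $0=a(f)=a_ew_e(f)$. Since $w_e(f)\neq0$, we get $a_e=0$.

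Taking $\sigma''=\emptyset$ proves $K_\sigma\cap K_{\sigma'}=K_{\sigma\cap\sigma'}$ when one of the two sets is small. For two distinct stars this identity reads $w_xL\cap w_yL=\F w_xw_y$, which follows from unique factorization.

Next, suppose that $\sigma'$ is small; the case of small $\sigma''$ is symmetric. Let $a=a'+a''$ with $a\in K_\sigma$, $a'\in K_{\sigma'}$ and $a''\in K_{\sigma''}$. Then $a'\in K_{\sigma'}\cap(K_\sigma+K_{\sigma''})$. By the first case, $a'=b+c$ with $b\in K_{\sigma\cap\sigma'}$ and $c\in K_{\sigma''}$. Hence $a-b=c+a''$ lies in $K_\sigma\cap K_{\sigma''}=K_{\sigma\cap\sigma''}$, as required.

Finally, let $\sigma,\sigma',\sigma''$ be the stars of $x,y,z$. If $x\in\{y,z\}$, both sides of~\eqref{eq: distributive} equal $K_\sigma$. Otherwise $w_x$ does not belong to the prime ideal $(w_y,w_z)$. So if $u\in L$ and $w_xu\in w_yL+w_zL$, then $u\in\F w_y+\F w_z$, which proves~\eqref{eq: distributive}.
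\end{proof}

A \emph{cell} is a coset $k+K_\sigma$ with $k\in K$ and $\sigma\in\Sigma$. By Lemma~\ref{lem: distributive}, a nonempty intersection of two cells is a cell. Let $\Gamma$ be the graph on $K$ in which two distinct vertices are adjacent if they lie in a common cell. Equivalently, $\Gamma$ is the Cayley graph of the additive group $K$ with respect to the nonzero elements of
\[
S=\bigcup_{\sigma\in\Sigma}K_\sigma.
\]
It is finite and connected.

\begin{proposition}\label{prop: clique Helly}
The cells have the Helly property, and every clique of $\Gamma$ is contained in a cell. In particular, $\Gamma$ is clique-Helly.
\end{proposition}
\begin{proof}
Consider three pairwise intersecting cells. After a translation, they are $k+K_\sigma$, $K_{\sigma'}$ and $K_{\sigma''}$. Choose points $a'\in K_{\sigma'}$ and $a''\in K_{\sigma''}$ in $k+K_\sigma$. By~\eqref{eq: distributive}, we can write $a'-a''=b'-b''$ with $b'\in K_{\sigma\cap\sigma'}$ and $b''\in K_{\sigma\cap\sigma''}$. The point $a'-b'=a''-b''$ lies in all three cells. If $C_1,\dots,C_n$ are pairwise intersecting cells with $n\geq4$, it follows that the sets $C_i\cap C_n$ with $i<n$ are again pairwise intersecting cells. The Helly property follows by induction.

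For the second assertion we use induction on the size of a clique $Q$, as in Gilmore's criterion for conformal hypergraphs. If $|Q|\leq2$, it holds by definition. Otherwise choose distinct $k_1,k_2,k_3\in Q$ and cells $C_i\supseteq Q\setminus\{k_i\}$. These three cells intersect pairwise, so they have a common point. After a translation, $C_i=K_{\sigma_i}$ with $\sigma_i\in\Sigma$. Every point of $Q$ lies in at least two of them. Hence $Q\subseteq K_\rho$, where
\[
\rho=(\sigma_1\cap\sigma_2)\cup(\sigma_1\cap\sigma_3)\cup(\sigma_2\cap\sigma_3).
\]
Any two pairs in $\rho$ belong to a common $\sigma_i$ and therefore intersect. A family of pairwise intersecting pairs is contained in a star or consists of the three sides of a triangle. So $\rho$ is contained in a member of $\Sigma$, and $Q$ is contained in a cell.

Since cells are cliques, every maximal clique is a cell. Thus $\Gamma$ is clique-Helly.
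\end{proof}

\subsection{Measurements on the universal cover}

Let $X$ be the clique complex of $\Gamma$, and let $\pi:\widetilde{X}\to X$ be its universal cover. By Proposition~\ref{prop: clique Helly} and Corollary~\ref{cor: contractible}, $\widetilde{X}$ is contractible. We use ordered cochains with values in the additive group of $\F$. Thus an $n$-cochain is a function on $(n+1)$-tuples of vertices, not necessarily distinct, that lie in a common simplex. These cochains compute the usual cohomology (see~\cite[\S13]{Mun84}).

For a vertex $p$ of $\widetilde{X}$ and $a\in S$, let $p\cdot a$ be the unique vertex above $\pi(p)+a$ that is equal or adjacent to $p$. Cells are simplices of $X$, so they lift to simplices of $\widetilde{X}$. Therefore
\begin{equation}\label{eq: action}
(p\cdot a)\cdot b=p\cdot(a+b)\qquad\text{for }\sigma\in\Sigma\text{ and }a,b\in K_\sigma.
\end{equation}
In particular, each map $p\mapsto p\cdot a$ is a bijection.

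\begin{proof}[Proof of Theorem~\ref{thm: strategy}]
\emph{Step 1: a cocycle on $X$.} Fix a linear order on $\F$. Put $\eta(x,y)=\theta(x,y)$ if $x<y$ and $\eta(x,y)=0$ if $x>y$. Then $\eta(x,y)-\eta(y,x)=\theta(x,y)$ for all $x\neq y$.

For each $\sigma\in\Sigma$ we define a function $\gamma_\sigma:K_\sigma\to\F$. If $\sigma$ is small, put $\gamma_\sigma=0$. For a star, put
\[
\gamma_{\st(x)}\big(w_x(\lambda w_y+\mu w_z)\big)=\lambda\,\eta(x,y)+\mu\,\eta(x,z)\qquad(\lambda,\mu\in\F;\ x,y,z\text{ distinct}),
\]
and let $\gamma_{\st(x)}$ vanish on all other elements of $w_xL$. This is well defined because any four of the evaluation functionals are linearly independent. If $\sigma'\in\Sigma$ differs from $\st(x)$, then $\st(x)\cap\sigma'$ contains at most two pairs. Consequently $\gamma_\sigma$ is linear on $K_{\sigma\cap\sigma'}$ whenever $\sigma$ and $\sigma'$ are distinct members of $\Sigma$.

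For $a,b$ in a common subspace $K_\sigma$ with $\sigma\in\Sigma$, put
\[
\omega(a,b)=\gamma_\sigma(a+b)-\gamma_\sigma(a)-\gamma_\sigma(b).
\]
This does not depend on $\sigma$. Indeed, if $a,b$ also lie in $K_{\sigma'}$ with $\sigma'\neq\sigma$, then they lie in $K_{\sigma\cap\sigma'}$ by Lemma~\ref{lem: distributive}, and both formulas give $0$.

Every simplex of $X$ lies in a cell, so the formula
\[
\Omega(k_0,k_1,k_2)=\omega(k_1-k_0,\,k_2-k_1)
\]
defines a translation-invariant $2$-cochain on $X$. On a cell $k+K_\sigma$ it is the coboundary of $(k_0,k_1)\mapsto-\gamma_\sigma(k_1-k_0)$. The cocycle identity involves only the vertices of a single simplex, and hence $\Omega$ is a cocycle. Since $\widetilde{X}$ is contractible, $\pi^*\Omega$ is the coboundary of a $1$-cochain $\beta$ on $\widetilde{X}$. Thus, for all vertices $p$ and all $a,b\in K_\sigma$,
\begin{equation}\label{eq: primitive}
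\beta(p,\,p\cdot a)+\beta\big(p\cdot a,\,p\cdot(a+b)\big)-\beta\big(p,\,p\cdot(a+b)\big)=\omega(a,b).
\end{equation}

\emph{Step 2: the projections.} Fix a nontrivial additive character $\psi:\F\to\C^\times$. Consider the Hilbert space with an orthonormal basis $(\delta_p)$ indexed by the vertices of $\widetilde{X}$. For $a\in S$, define a unitary operator $W(a)$ by
\[
W(a)\delta_p=\psi\big(\beta(p,\,p\cdot a)\big)\,\delta_{p\cdot a}.
\]
Equations~\eqref{eq: action} and~\eqref{eq: primitive} give $W(0)=I$ and
\begin{equation}\label{eq: projective}
W(b)W(a)=\psi\big(\omega(a,b)\big)\,W(a+b)\qquad\text{for }\sigma\in\Sigma\text{ and }a,b\in K_\sigma.
\end{equation}
For $x\in\F$ and $u\in L$, put
\[
U_x(u)=\psi\big(\gamma_{\st(x)}(w_xu)\big)\,W(w_xu).
\]
By~\eqref{eq: projective} and the definition of $\omega$, the map $U_x$ is a unitary representation of the additive group $L$. For $x\neq y$ and $\lambda\in\F$ we have $U_x(\lambda w_y)=\psi(\lambda\eta(x,y))\,W(\lambda w_xw_y)$. Exchanging $x$ and $y$ and comparing gives
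\begin{equation}\label{eq: gluing}
U_x(\lambda w_y)=\psi\big(\lambda\theta(x,y)\big)\,U_y(\lambda w_x).
\end{equation}

The characters of $L$ are the maps $u\mapsto\psi(u(f))$ with $f\in\cP$. Let
\[
E_{x,f}=\frac{1}{|L|}\sum_{u\in L}\overline{\psi(u(f))}\,U_x(u)
\]
be the corresponding spectral projections of $U_x$. They satisfy (i). Multiplying~\eqref{eq: gluing} by $E_{x,f}$ on the left and by $E_{y,g}$ on the right gives
\[
\psi\big(\lambda f(y)\big)\,E_{x,f}E_{y,g}=\psi\big(\lambda\theta(x,y)+\lambda g(x)\big)\,E_{x,f}E_{y,g}\qquad\text{for all }\lambda\in\F.
\]
If $f(y)-g(x)\neq\theta(x,y)$, the two scalars differ for some $\lambda$. This proves (ii).

\emph{Step 3: the trace.} By~\eqref{eq: projective}, the operators $\zeta\,W(a_n)\cdots W(a_1)$, with $|\zeta|=1$ and $a_1,\dots,a_n\in S$, form a group $\mathcal{W}$ of unitaries. Its closed linear span is a unital $C^*$-algebra $\cA$ that contains all the $E_{x,f}$.

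We claim that every element of $\mathcal{W}$ has constant diagonal. The diagonal entry of $W(a_n)\cdots W(a_1)$ at $p$ is determined by the walk $p_0=p$, $p_i=p_{i-1}\cdot a_i$. It is $\psi\big(\sum_i\beta(p_{i-1},p_i)\big)$ if the walk is closed, and $0$ otherwise. Let $p'$ be another vertex. Translation by $\pi(p')-\pi(p)$ is an automorphism of $X$, and it lifts to an automorphism $\varphi$ of $\widetilde{X}$ with $\varphi(p)=p'$. The map $\varphi$ commutes with all the maps $p\mapsto p\cdot a$, so it carries the walk from $p$ to the walk from $p'$. It also preserves $\pi^*\Omega$. Hence $\varphi^*\beta-\beta$ is a $1$-cocycle, and therefore a coboundary, so its sum along a closed walk is zero. This proves the claim.

Fix a vertex $o$, and define a state on $\cA$ by $\tau(T)=\langle\delta_o,T\delta_o\rangle$. Let $T,T'\in\mathcal{W}$. The vector $T\delta_o$ is a unimodular multiple of a basis vector, so the claim gives
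\[
\tau(T'T)=\langle T\delta_o,\,(TT')\,T\delta_o\rangle=\tau(TT').
\]
By linearity and continuity, $\tau$ is a tracial state on $\cA$.
\end{proof}

\section{Separating the quantum and commuting quantum Shannon capacities}\label{sec: separation}

\subsection{The capacities of the graphs \texorpdfstring{$G_m$}{Gm}}

\begin{proposition}\label{prop: minrank}
For every prime power $m\geq7$, we have $\cH(G_m;\F_m)\leq14$.
\end{proposition}
\begin{proof}
Consider the matrix over $\F_m$ with entries
\[
M_{(x,f),(y,g)}=1-(x-y)\big(f(y)-g(x)\big)=\big[1+(y-x)f(y)\big]+\big[(x-y)g(x)\big].
\]
Its diagonal entries equal $1$, and it fits $G_m$ by~\eqref{eq: graph}. For a fixed row $(x,f)$, the first bracket is a polynomial of degree at most $6$ in $y$. It therefore defines a matrix of rank at most $7$. For a fixed column $(y,g)$, the second bracket is a polynomial of degree at most $6$ in $x$, so it also defines a matrix of rank at most $7$.
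\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Proposition~\ref{prop: minrank} gives $\Theta(G_m)\leq14$. Let $\ell$ be the characteristic of $\F_m$. By Theorem~\ref{thm: upper},
\begin{equation}\label{eq: small}
\Theta_q(G_m)\leq\cH_\ell(G_m)\leq2^{13}.
\end{equation}

Apply Theorem~\ref{thm: strategy} with $\theta(x,y)=(x-y)^{-1}$. For $x\neq y$, the product $E_{x,f}E_{y,g}$ vanishes unless $(x,f)$ and $(y,g)$ are non-adjacent in $G_m$. Identify the vertex set of $\overline{K}_m$ with $\F_m$. Assign to $x\in\F_m$ and $(y,f)\in V(G_m)$ the projection $E_{x,f}$ if $y=x$, and $0$ otherwise. These projections show that $\overline{K}_m\leq_{qc}G_m$, so $\alpha_{qc}(G_m)\geq m$.

Finally, the $m$ sets $\{x\}\times\cP$ are cliques that cover $G_m$. By~\eqref{eq: known},
\[
m\leq\alpha_{qc}(G_m)\leq\Theta_{qc}(G_m)\leq\overline{\chi}(G_m)\leq m.\qedhere
\]
\end{proof}

\subsection{Comparing the \texorpdfstring{$\ell$}{l}-adic and tracial bounds}

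The proof shows that every parameter in~\eqref{eq: known} equals $m$ on $G_m$. On the complement, the order between $\cH_\ell$ and the tracial bounds is reversed for large $m$.

\begin{corollary}\label{cor: complement}
Let $m\geq7$ be a power of the prime $\ell$. Every $\phi\in\bX(\cG,\leq_{qc})$ satisfies $\phi(\overline{G_m})\leq m^6$, whereas
\[
\cH_f(\overline{G_m};\C)\geq\cH_\ell(\overline{G_m})\geq m^7/2^{13}.
\]
Consequently, for every prime $\ell$, the parameter $\cH_\ell$ is incomparable with every element of $\bX(\cG,\leq_{qc})$, including $\cH_{tr}$, $\xitr$ and $\vartheta$. Moreover, $\cH_{tr}(\overline{G_m})<\cH_f(\overline{G_m};\C)$ for $m>2^{13}$.
\end{corollary}
\begin{proof}
The diagonal is an independent set of size $m^7$ in $G_m\boxtimes\overline{G_m}$. By Corollary~\ref{cor: spectral}, it follows that $\cH_\ell(G_m)\cH_\ell(\overline{G_m})\geq m^7$. Together with~\eqref{eq: small} and Proposition~\ref{prop: complex}, this gives the lower bounds.

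For the upper bound, fix an $\F_m$-linear bijection $\iota:L\to\F_{m^6}$, and let $\Tr:\F_{m^6}\to\F_m$ be the field trace. For $c\in\F_{m^6}$ and $x\in\F_m$, define $f_{c,x}\in\cP$ by
\[
u(f_{c,x})=\Tr\big(c\,\iota(w_x)\,\iota(u)\big)\qquad\text{for all }u\in L.
\]
The trace form is nondegenerate, so $c\mapsto f_{c,x}$ is a bijection from $\F_{m^6}$ to $\cP$ for each $x$. Also $f_{c,x}(y)=f_{c,y}(x)$, so $(x,f)\mapsto(x,f+f_{c,x})$ is an automorphism of $G_m$ for each $c$.

Let $E_{x,f}$ be the projections used in the proof of Theorem~\ref{thm: main}, and put $F_{(x,f),c}=E_{x,f+f_{c,x}}$. For each vertex $(x,f)$ these projections sum to $I$ over $c$. For each $c$, the projections assigned to adjacent vertices of $G_m$ are orthogonal. Hence $\overline{G_m}\leq_{qc}\overline{K}_{m^6}$, and $\phi(\overline{G_m})\leq m^6$.

For $m>2^{13}$ we now have $\phi(\overline{G_m})<\cH_\ell(\overline{G_m})$ and $\cH_\ell(G_m)<m=\Theta_{qc}(G_m)\leq\phi(G_m)$. This proves the remaining assertions.
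\end{proof}

\begin{remark}
In~\cite[Section~4.5]{GGL21}, a separation between $\cH_{tr}$ and $\cH_f(\,\cdot\,;\C)$ is linked to the failure of Connes' embedding conjecture. That link goes through a lemma that rounds approximately orthogonal projections to orthogonal ones~\cite[Lemma~3.12]{DP16}. We have neither used nor checked that lemma, and we do not claim a new disproof of the conjecture. Our bounds on finite-dimensional strategies use orthogonality relations that hold exactly.
\end{remark}

\begin{remark}
The proof of Proposition~\ref{prop: monotone} uses that the operators belonging to one question are mutually orthogonal projections. This need not hold for codes assisted by arbitrary finite-dimensional states and general measurements. Our argument therefore gives no upper bound on the entanglement-assisted capacity $\Theta_*$, and we do not know whether $\Theta_*(G_m)$ stays bounded as $m$ grows.
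\end{remark}

\end{document}
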